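\documentclass[12pt, a4paper]{article}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of guaranteed accuracy in estimating odds and log odds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendo showed that two runs of inverse binomial sampling give unbiased estimators of the odds and log odds of a probability $p$, with accuracy guaranteed for all $p \in (0,1)$. His main theorem, on the log odds, is proved here using only the binomial series and a telescoping sum. If the runs stop at $r$ successes and $r$ failures respectively, the argument bounds the variance by $1/(r-1/2)$, which is below the original bound for every $r \geq 2$ and every $p$. A self-contained proof of the theorem on the odds is also given.
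\end{abstract}

\section{Introduction}
\label{sec: intro}

Let $p \in (0,1)$ be the success probability in a sequence of independent Bernoulli trials, and let $q = 1-p$. The \emph{odds} are $\gamma = p/q$ and the \emph{log odds} are $\phi = \log \gamma$. The accuracy of unbiased estimators $\hat\gamma$ and $\hat\phi$ is measured by $\Var[\hat\gamma]/\gamma^2$ and $\Var[\hat\phi]$, and is said to be \emph{guaranteed} when these stay below a chosen level for all $p$.

\citet{Mendo24} constructed sequential estimators with this property, and later applied them to relative risks and odds ratios \citep{Mendo26}. Most of the work in the first paper goes into the log odds. Unbiasedness is derived there from a characterization by \citet{DeGroot59} and a recurrence. To bound the variance, a difference of harmonic numbers is enclosed between two logarithms, the squared logarithm is bounded by a rational function, and a bound on an inverse moment of the sample size is applied. Two such expressions are then added and the result is maximized over $p$.

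This paper replaces that argument by two steps. First, two coefficients of a binomial series give the mean and the variance of the estimator of $\log p$ exactly. Second, a telescoping sum shows that this variance is less than $q/(r-1/2)$. By symmetry the estimator of $\log q$ has variance less than $p/(r-1/2)$, and the two bounds add up to a constant. Theorems~\ref{theo: odds}--\ref{theo: log odds} below contain the three theorems of \citet{Mendo24} in full, with the same numbering. The main one is Theorem~\ref{theo: log odds}, whose proof is independent of Section~\ref{sec: odds}.

Several earlier results are close to those used here. The estimator of $\log p$ goes back to \citet{DeGroot59}. \citet{Afendras07} bound its variance by Poincar\'e-type inequalities, and \citet[section~5]{Afendras11} find that it equals
\begin{equation}
\label{eq: series}
\sum_{k=1}^\infty \frac{q^k}{k^2 \binom{r+k-1}{k}},
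\end{equation}
a series which they also sum for $q=1$. The improved bounds below can be deduced from those results, so the contribution of this paper lies in the proof. Their derivation of \eqref{eq: series} uses orthogonal polynomials, Stein-type identities of all orders and Parseval's identity, none of which is needed here. For $r=1$, \citet{Opheusden20} compute the variance by rearranging double series, and estimate it by the statistic called $\hat v$ below. Proposition~\ref{prop: moments} is itself a classical fact read in a different way: the estimation error is the score for the shape parameter of the negative binomial distribution, and the proposition is the information identity for that parameter \citep[see][]{Fisher41, Anscombe50, Yu23}. None of these results is assumed in the proofs.

Some notation and basic facts follow. Empty sums equal $0$ and empty products equal $1$. The number $N$ of trials up to and including the $r$-th success (\emph{inverse binomial sampling}) has the distribution
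\begin{equation}
\label{eq: pmf}
\Pr[N=n] = \frac{r(r+1)\cdots(n-1)}{(n-r)!}\, p^r q^{n-r}, \qquad n \geq r,
\end{equation}
with the familiar moments $\E[N] = r/p$ and $\Var[N] = rq/p^2$. For $r \geq 2$, \eqref{eq: pmf} gives
\begin{equation}
\label{eq: shift}
\frac{n-r}{n-1} \Pr[N=n] = q \Pr[N=n-1], \qquad n \geq r,
\end{equation}
and summing over $n$ yields the identity of \citet{Haldane45},
\begin{equation}
\label{eq: Haldane}
\E\left[\frac{N-r}{N-1}\right] = q.
\end{equation}

\section{Estimation of odds}
\label{sec: odds}

Let $N_1$ be the number of trials needed for $r+1$ successes, and $N_2$ the number needed for $r-1$ failures in a second, independent run. Mendo's estimator of the odds is
\begin{equation}
\label{eq: def odds}
\hat\gamma = \hat p\, \hat d, \qquad \hat p = \frac{r}{N_1-1}, \qquad \hat d = \frac{N_2}{r-1}.
\end{equation}
The original analysis of $\hat\gamma$ is already short, but it quotes a bound on $\Var[\hat p]$ from \citet{Pathak84}. The proof below has the same outline, and derives that bound from \eqref{eq: shift}.

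\begin{theorem}
\label{theo: odds}
Let $r \geq 2$ be an integer and $p \in (0,1)$. Then $\E[\hat\gamma] = \gamma$, $\E[N_1+N_2] = (r+1-2p)/(pq)$, and
\begin{equation}
\frac{\Var[\hat\gamma]}{\gamma^2} \leq \frac 1 {r-1} \left(1 - \frac{pq}{r-1+2p}\right) < \frac 1 {r-1}.
\end{equation}
\end{theorem}

\begin{proof}
Identities \eqref{eq: shift} and \eqref{eq: Haldane} hold for $N_1$ with $r+1$ in place of $r$. The second gives $\E[\hat p] = p$. Multiplying the first by $r/(n-1)$ and summing gives $\E[\hat p(1-\hat p)] = q \E[r/N_1]$. Hence
\[
\Var[\hat p] = pq - \E[\hat p (1-\hat p)] = q \E[W], \qquad W = \hat p - \frac r {N_1} = \frac r {N_1(N_1-1)}.
\]
Both $W$ and $\hat p$ are bounded, decreasing functions of $N_1$, so their covariance is non-negative (Chebyshev's association inequality). Since $\hat p^2 = (r+\hat p)W$,
\[
q \E[\hat p^2] \geq (r+p)\, q \E[W] = (r+p) \left(\E[\hat p^2] - p^2\right).
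\]
Thus $\E[\hat p^2] \leq p^2 (r+p)/(r-1+2p)$, which is the Pathak--Sathe bound.

The moments of $N_2$ give $\E[\hat d] = 1/q$ and $\E[\hat d^2] = (r-1+p)/((r-1)q^2)$. By independence, $\E[\hat\gamma] = \gamma$ and
\[
\frac{\Var[\hat\gamma]}{\gamma^2} \leq \frac{(r+p)(r-1+p)}{(r-1)(r-1+2p)} - 1 = \frac 1 {r-1} \left(1 - \frac{pq}{r-1+2p}\right),
\]
because $(r+p)(r-1+p) = r(r-1+2p) - pq$. The average sample size is $(r+1)/p + (r-1)/q = (r+1-2p)/(pq)$.
\end{proof}

\section{Estimation of log odds}
\label{sec: log odds}

Since $\phi = \log p - \log q$, the basic problem is to estimate $\log p$. With $N$ distributed as in \eqref{eq: pmf}, let
\begin{equation}
\label{eq: def log p}
\hat\lambda = -\sum_{k=r}^{N-1} \frac 1 k, \qquad \hat v = \sum_{k=r}^{N-1} \frac 1 {k^2}.
\end{equation}

\begin{proposition}
\label{prop: moments}
Let $r \geq 1$ be an integer and $p \in (0,1)$. Then $\E[\hat\lambda] = \log p$ and $\Var[\hat\lambda] = \E[\hat v]$.
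\end{proposition}

\begin{proof}
For $t \geq 0$, \eqref{eq: pmf} and the binomial series give
\begin{equation}
\label{eq: generating}
\begin{split}
\E\left[\prod_{k=r}^{N-1} \left(1 + \frac t k\right)\right]
&= p^r \sum_{j=0}^\infty \frac{(r+t)(r+t+1)\cdots(r+t+j-1)}{j!}\, q^j \\
&= p^r (1-q)^{-r-t} = p^{-t}.
\end{split}
\end{equation}
The product is the polynomial $1 - \hat\lambda t + (\hat\lambda^2 - \hat v)\,t^2/2 + \cdots$. All its coefficients are non-negative, so the expectation can be taken term by term. Comparison with $p^{-t} = 1 - (\log p)\, t + (\log p)^2\, t^2/2 + \cdots$ shows that $\E[\hat\lambda] = \log p$ and $\E[\hat\lambda^2 - \hat v] = (\log p)^2$. As $\hat v$ is bounded, $\Var[\hat\lambda] = \E[\hat v]$.
\end{proof}

In each of the next two theorems, the first inequality is the one that the method produces. The other two are the bounds of \citet{Mendo24}, which follow from it by algebra alone.

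\begin{theorem}
\label{theo: log p}
Let $r \geq 2$ be an integer and $p \in (0,1)$. Then
\begin{align}
\label{eq: log p 1}
\Var[\hat\lambda] &< \frac q {r-1/2} \\
\label{eq: log p 2}
&< \frac 1 {r-1+p} \left( \left(1 + \frac p {2r-1} - \frac 1 {4r(2r-1)}\right) q + \frac p {4(r-1)} \right) \\
\label{eq: log p 3}
&< \frac 1 {r-1}.
\end{align}
\end{theorem}

\begin{proof}
The standard comparison $1/k^2 < 1/(k-1/2) - 1/(k+1/2)$ gives
\begin{equation}
\label{eq: telescope}
\hat v \leq \frac 1 {r-1/2} - \frac 1 {N-1/2} = \frac 1 {r-1/2} \cdot \frac{N-r}{N-1/2} \leq \frac 1 {r-1/2} \cdot \frac{N-r}{N-1},
\end{equation}
strictly when $N>r$. Taking expectations and using Proposition~\ref{prop: moments} and \eqref{eq: Haldane} proves \eqref{eq: log p 1}.

Let $A$ be the expression in \eqref{eq: log p 2}. Then \eqref{eq: log p 2} holds because
\[
\begin{split}
(r-1+p)\left(A - \frac q {r-1/2}\right) &= \frac{q^2 - q/(4r)}{2r-1} + \frac p {4(r-1)} \\
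&> \frac{q^2 - q/2 + p/2}{2r-1} = \frac{1/2-pq}{2r-1} > 0,
\end{split}
\]
and \eqref{eq: log p 3} holds because $(r-1+p)A < q + p/3 + p/4 < 1$.
\end{proof}

Now let $N_1$ be the number of trials needed for $r$ successes, and $N_2$ the number needed for $r$ failures in an independent run. Let $\hat\lambda_i$ and $\hat v_i$ be given by \eqref{eq: def log p} with $N = N_i$. Mendo's estimator of the log odds is
\begin{equation}
\label{eq: def log odds}
\hat\phi = \hat\lambda_1 - \hat\lambda_2 = H_{N_2-1} - H_{N_1-1},
\end{equation}
where $H_n = 1 + 1/2 + \cdots + 1/n$.

\begin{theorem}
\label{theo: log odds}
Let $r \geq 2$ be an integer and $p \in (0,1)$. Then $\E[\hat\phi] = \phi$, $\E[N_1+N_2] = r/(pq)$, and
\begin{align}
\label{eq: log odds 1}
\Var[\hat\phi] &< \frac 1 {r-1/2} \\
\label{eq: log odds 2}
&< \frac{r^2 - r/4 - 1/4}{(r-1+p)(r-p)(r-1/2)} - \frac{pq}{(r-1/2)^2}\left(1 - \frac 1 {2r-3}\right) \\
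\label{eq: log odds 3}
&< \frac 1 {r-5/4} \left(1 - \frac 7 {(4r-1)^2}\right).
\end{align}
\end{theorem}

\begin{proof}
Proposition~\ref{prop: moments} gives $\E[\hat\phi] = \log p - \log q$, and the average sample size is $r/p + r/q = r/(pq)$. By independence and \eqref{eq: log p 1},
\[
\Var[\hat\phi] = \Var[\hat\lambda_1] + \Var[\hat\lambda_2] < \frac q {r-1/2} + \frac p {r-1/2} = \frac 1 {r-1/2}.
\]

It remains to compare the three bounds. Let $B$ be the expression in \eqref{eq: log odds 2}, and $s = r-1/2$. The product $(r-1+p)(r-p) = r(r-1) + pq$ lies in $(r(r-1), s^2]$, and the term subtracted in $B$ lies in $[0, 1/(4s^2)]$. Therefore
\[
B \geq \frac{r^2 - r/4 - 1/4}{s^3} - \frac 1 {4s^2} = \frac 1 s + \frac{4r-3}{8s^3} > \frac 1 s,
\]
which is \eqref{eq: log odds 2}. The opposite endpoints give, with the same algebra as in \citet{Mendo24},
\[
(r-5/4) B < \frac{(r-5/4)(r^2 - r/4 - 1/4)}{r(r-1)s} = 1 - \frac{7r-5}{r-1} \cdot \frac 1 {16rs}.
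\]
This implies \eqref{eq: log odds 3}, since $7r-5 > 7(r-1)$ and $16rs < (4r-1)^2$.
\end{proof}

For instance, \eqref{eq: log odds 1} guarantees a root-mean-square error below $0.2$ with $r=26$, whereas \eqref{eq: log odds 3} requires $r=27$. The efficiency with respect to the bound of \citet{Wolfowitz47}, as defined by \citet{Mendo24}, satisfies
\[
\frac 1 {pq \Var[\hat\phi] \E[N_1+N_2]} = \frac 1 {r \Var[\hat\phi]} > 1 - \frac 1 {2r}.
\]

\section{Discussion and further work}
\label{sec: disc}

The guarantee for the log odds rests on \eqref{eq: Haldane}, \eqref{eq: generating} and \eqref{eq: telescope}. Harmonic numbers never have to be approximated, because the variance is computed before any inequality is applied. No maximization over $p$ is needed, because \eqref{eq: log p 1} is linear in $q$. The proof also shows that $\hat v_1 + \hat v_2$ is an unbiased estimator of $\Var[\hat\phi]$.

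The same argument identifies the best bound that does not depend on $p$, namely $\sigma_r = \sum_{k \geq r} 1/k^2$, in agreement with \eqref{eq: series}. For $n > r \geq 2$, the ratio of $\sum_{k=r}^{n-1} 1/k^2$ to
\[
\sum_{k=r}^{n-1} \frac 1 {k(k-1)} = \frac{n-r}{(r-1)(n-1)}
\]
is a weighted mean of the increasing numbers $(k-1)/k$, so it increases strictly with $n$ to the limit $(r-1)\sigma_r$. Hence $\hat v \leq \sigma_r (N-r)/(N-1)$, strictly when $N>r$, and $\Var[\hat\phi] < \sigma_r$ follows as before. As $p \to 0$, $N_1$ tends to infinity in probability, and $\Var[\hat\phi] \geq \E[\hat v_1] \to \sigma_r$.

The estimators of the log relative risk and log odds ratio in \citet{Mendo26} apply \eqref{eq: def log odds} to a derived sequence of independent Bernoulli variables, so \eqref{eq: log odds 1} holds for them too. Dependent observations, which \citet{Mendo24} suggests as a direction for study, would need a further idea, since \eqref{eq: generating} uses the exact form of the distribution \eqref{eq: pmf}.

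\end{document}
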